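# One Step Is Enough: A Short Proof of the Logistic Lower Bound for Gauss-Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton (GN) preconditioning solves a quadratic problem in one step, yet it can be slow on weight-tied logistic regression, even with exact gradients and the exact eigenbasis. Liu et al. proved this through a lower bound on the local contraction factor of any convergent run with non-increasing step sizes. Their proof rests on a three-part analysis of the trajectories that diverge. We prove the same bound, for all ridge parameters and with the same logarithmic factor, by evaluating the update rule at a *single* step: the first one at which the weight of the most frequent input grows by a factor of at most $\sqrt{2d\log d}$. The proof is self-contained and gives an explicit constant.

## 1. Introduction

Preconditioned optimizers rescale the gradient using either its own statistics, as in Adam [4], or an estimate of curvature, as in Sophia [6] and full Gauss-Newton training [1]. Quadratic problems suggest that exact curvature should be the better choice. Liu et al. [2, 5] gave a non-convex logistic example where it is not. In dimension $d$, convergence from a small initialization caps the step size of $\text{GN}^{-1}$. When the inputs are sufficiently imbalanced, this cap makes local convergence polynomially slow in $d$. This is their main theorem [2, Theorem 4]; we use the numbering of the workshop version throughout.

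The only earlier proof we know [2, Appendix B] assumes a large step size and follows the trajectory forward. It shows that the first iterate overshoots, that the sigmoid is saturated at that iterate, and that every later step increases the iterate's magnitude. Zozoulenko et al. [7, Proposition D.3] use a similar forward argument for damped Newton on $\sqrt{1+x^2}$. The theorem, however, concerns only runs that converge. This leads us to ask: *can the cap on the step size be read directly from a convergent run?*

**Contributions.** We show that it can, from one well-chosen step. Table 1 compares the two arguments.

- **A one-step proof (§3, §A).** We stop at the first step whose growth factor is at most $\sqrt{2d\log d}$. The definition of this step controls every quantity in the update rule other than the step size, so the update rule itself gives the cap.
- **The full statement (Theorem 1).** The argument covers every input distribution, ridge parameter and schedule allowed in [2]. It loses nothing in $d$ or in the imbalance, and it uses no lemma from [2] or elsewhere.

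**Table 1.** The ingredients of the two proofs.

| Ingredient | Proof in [2] | This paper |
|---|---|---|
| Overshoot of the first iterate | Lemma 7, Part 1 | Not needed |
| Saturation of the sigmoid | Part 2: monotonicity of $z(1-\sigma(z))$, and a power-versus-logarithm comparison with a tuned exponent | Substitute $z\ge 2\log d$ |
| Propagating growth along the trajectory | Part 3 | Replaced by the update rule at one step |
| From step size to contraction factor | Most and least frequent inputs | The same |

The example and the theorem are due to Liu et al. So are the insight that vanishing curvature limits the step size and the last row of Table 1. Stopping when a quantity first fails to grow by a prescribed factor is a standard device, familiar from ball-growing arguments on graphs [3]. Our contribution is to apply it here, with a factor that lets one inequality handle both the initialization and the saturated tail.

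## 2. Preliminaries

**Setup.** Let $d\ge2$. The input equals $e_i\in\mathbb R^d$ with probability $\nu_i>0$, and its label is then $1$ with probability $P_i\in[0.6,0.8]$. The imbalance is $\kappa(\nu):=\nu_{\max}/\nu_{\min}$. On input $e_i$ the model predicts $\sigma(\theta_i^2)$, where $\sigma(z)=1/(1+e^{-z})$. The population loss is

$$\ell(\theta)=-\sum_{i=1}^d\nu_i\Big[P_i\log\sigma(\theta_i^2)+(1-P_i)\log\big(1-\sigma(\theta_i^2)\big)\Big].$$

A minimizer $\theta^*$ satisfies $\sigma((\theta_i^*)^2)=P_i$, so none of its coordinates vanishes. Logarithms are natural.

**Gradient and curvature.** Write $h(z):=z\,\sigma(z)(1-\sigma(z))$. The GN matrix is diagonal, and

$$[g(\theta)]_i=2\nu_i\theta_i\big(\sigma(\theta_i^2)-P_i\big),\qquad [H^{(\mathrm{GN})}(\theta)]_{ii}=4\nu_i\,h(\theta_i^2).$$

Since $1-\sigma(z)\le e^{-z}$ and $z\le e^{z/2}$, every $z>0$ satisfies

$$0<h(z)\le ze^{-z}\le\min\{z,\;e^{-z/2}\}\le 1. \tag{1}$$

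**The $\text{GN}^{-1}$ update.** With step sizes $\eta_t\ge0$ and ridge $\alpha\ge0$, the iteration is

$$\theta^{(t+1)}=\theta^{(t)}-\eta_t\big(H^{(\mathrm{GN})}(\theta^{(t)})+\alpha\mathbf I\big)^{-1}g(\theta^{(t)}).$$

Fix a coordinate $i$ and put $w_t:=\theta_i^{(t)}$. Whenever $w_t\ne0$, the update of that coordinate rearranges to

$$2\eta_t\big(\sigma(w_t^2)-P_i\big)=\Big(1-\frac{w_{t+1}}{w_t}\Big)\Big(4h(w_t^2)+\frac{\alpha}{\nu_i}\Big). \tag{2}$$

**Local contraction.** Let $\eta^\infty:=\lim_t\eta_t$ and $H_*:=H^{(\mathrm{GN})}(\theta^*)$. The Jacobian of the limiting update at $\theta^*$ and its contraction factor are

$$J:=\mathbf I-\eta^\infty(H_*+\alpha\mathbf I)^{-1}H_*,\qquad \gamma(\eta^\infty,\alpha):=\|J\|_2 .$$

## 3. Logistic regression: one step caps the learning rate

**Theorem 1 (Logistic lower bound; Theorem 4 of [2])** *Run $\text{GN}^{-1}$ from $\theta^{(0)}=\frac1{\sqrt d}\mathbf 1$ with any ridge $\alpha\ge0$ and any non-increasing step sizes $\{\eta_t\}$. If $\theta^{(t)}\to\theta^*$, then, with $c=160\sqrt2$,*

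$$\gamma(\eta^\infty,\alpha)\;\ge\;1-c\sqrt{\log d}\;\max\Big\{\frac1{\sqrt d},\;\frac{\sqrt d}{\kappa(\nu)}\Big\}.$$

The condition $d\ge2$ is implicit in [2]. For $d=1$ the right-hand side equals $1$, while $P_1=\sigma(1)$, $\eta_t=1$ and $\alpha=0$ give $\gamma=0$.

As in [2, Corollary 5], the theorem yields a lower bound on the number of local steps.

**Corollary 2** *In the setting of Theorem 1, let $\kappa(\nu)=\Omega(d^{1/2+\delta})$ for a fixed $\delta\in(0,1/2]$, and let $d$ be sufficiently large. The linearized iteration $\Delta\mapsto J\Delta$ needs $\Omega\big(d^\delta\log(1/\epsilon)/\sqrt{\log d}\big)$ steps to shrink a worst-case error by a factor $\epsilon\in(0,1)$.*

**Which step should we examine?** Identity (2) bounds $\eta_t$ at any step with small curvature $h(w_t^2)$, a residual $\sigma(w_t^2)-P_i$ bounded away from zero, and a controlled growth factor $|w_{t+1}/w_t|$. The first two conditions hold at the initialization, where $w_t^2=1/d$, and throughout the tail $w_t^2\ge2\log d$. The growth factor that carries the initialization to the tail is

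$$R:=\sqrt{2d\log d}.$$

A convergent run cannot grow by more than $R$ at every step. The first step at which it fails to do so starts either at the initialization or in the tail, and therefore meets all three conditions. Section A gives the complete proof.

## 4. Discussion

The proof shows where each hypothesis enters. Convergence serves only to guarantee one step with growth factor at most $R$. Read in the contrapositive, the same argument therefore recovers the geometric divergence found in [2] for this initialization: if every $\eta_t$ exceeds the cap in Lemma 3, then $|w_{t+1}|>R|w_t|$ for all $t$.

Monotonicity of the schedule serves only to pass the cap from that step to $\eta^\infty$. For an arbitrary schedule, Theorem 1 holds with $\inf_t\eta_t$ in place of $\eta^\infty$. With a fixed ridge, a method can thus escape the bound only by raising its step size later in the run. As Liu et al. observe, the line search of [1] is free to do so.

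## Appendix A. Proof of Theorem 1 (logistic lower bound)

Recall that $R=\sqrt{2d\log d}$.

**Lemma 3 (One small step size)** *Let $d\ge5$. If a coordinate $w_t=\theta_i^{(t)}$ starts at $1/\sqrt d$ and stays bounded, then $\eta_\tau\le20R\,(4/d+\alpha/\nu_i)$ for some $\tau$.*

**Proof** Since $R>1$, $w_0\neq0$ and $\{w_t\}$ is bounded, there is a first $\tau\ge0$ with $|w_{\tau+1}|\le R|w_\tau|$. Put $z:=w_\tau^2$. If $\tau=0$, then $z=1/d$. Otherwise, minimality of $\tau$ gives $z\ge R^2/d=2\log d$. In both cases,

$$h(z)\le\frac1d\qquad\text{and}\qquad|\sigma(z)-P_i|\ge\frac1{20}.$$

The first inequality is (1). The second holds because $P_i\in[0.6,0.8]$, whereas $\sigma(1/d)\le\frac12+\frac1{4d}\le0.55$ and $\sigma(2\log d)=\frac{d^2}{d^2+1}\ge0.85$. Taking absolute values in (2) at $t=\tau$ now gives

$$\frac{\eta_\tau}{10}\le(1+R)\Big(\frac4d+\frac\alpha{\nu_i}\Big)\le2R\Big(\frac4d+\frac\alpha{\nu_i}\Big).\qquad\blacksquare$$

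**Proof of Theorem 1** For $2\le d\le4$ the claimed lower bound is negative, so assume $d\ge5$. Apply Lemma 3 to a coordinate with $\nu_i=\nu_{\max}$, and note that $\eta^\infty\le\eta_\tau$. Let $\lambda$ be the diagonal entry of $H_*$ at a coordinate with $\nu_j=\nu_{\min}$. By (1), $0<\lambda\le4\nu_{\min}$. Since $1-\eta^\infty\lambda/(\lambda+\alpha)$ is an eigenvalue of $J$,

$$1-\gamma(\eta^\infty,\alpha)\le\frac{\eta^\infty\lambda}{\lambda+\alpha}\le20R\Big(\frac4d\cdot\frac{\lambda}{\lambda+\alpha}+\frac{\lambda}{\nu_{\max}}\cdot\frac{\alpha}{\lambda+\alpha}\Big)\le80R\Big(\frac1d+\frac1{\kappa(\nu)}\Big).$$

The right-hand side is at most $160\sqrt{2\log d}\,\max\{1/\sqrt d,\ \sqrt d/\kappa(\nu)\}$. $\blacksquare$

**Proof of Corollary 2** Theorem 1 gives $\gamma\ge1-\rho$ with $0<\rho=O(d^{-\delta}\sqrt{\log d})$, so $\rho\le1/2$ for large $d$. As $J$ is diagonal, $\|J^t\|_2=\gamma^t\ge e^{-2\rho t}$. Hence $\|J^t\|_2\le\epsilon$ forces $t\ge\log(1/\epsilon)/(2\rho)$. $\blacksquare$
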